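# SUBOPTIMIZATION VIS-A-VIS SUPERPOSITION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For every function obtained from elementary formulas by a nondegenerate suboptimization, we determine its "arity": the least $\kappa$ for which it is locally a superposition of algebraic functions, solutions of linear differential systems, and arbitrary analytic functions of $\kappa$ variables. For posynomial programs with algebraically independent exponents, under explicit nondegeneracy conditions, three consequences follow. The arity of the ordinary dual objective function is the number of constraints. The smaller of the Lagrangian and geometric dual suboptimizations has the fewest variables among all nondegenerate elementary suboptimizations producing that function. Finally, when there are fewer constraints than variables and all are active, the arity of the optimal value is the degree of difficulty.

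**Keywords:** Geometric programming, ordinary duality, suboptimization, degree of difficulty, superposition, differential algebra.

**CONTENTS**

1. Introduction
2. The primal problem and its two duals
3. The admissible formulas
4. The key reformulation
5. The fundamental relation
6. The role of irrational exponents
7. The main consequences
8. Some implications

## 1. Introduction

The geometric dual of a posynomial program is due to Duffin and Peterson [3]. The dimension of its feasible set is the "degree of difficulty" of Duffin, Peterson and Zener [4]. Peterson [13] proved that the ordinary dual is what remains of the geometric dual after a suboptimization. He argued that this favors geometric duality, because suboptimization almost always destroys elementary formulas. That assertion is not proved in [13]. It also leaves open whether a few special functions, or a smaller suboptimization, might restore the formulas.

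Solvability of transcendental equations in closed form has been studied by differential algebra [15] and by monodromy [8]. For integer exponents there is a Galois theory of sparse systems [5]. These theories do not admit arbitrary local analytic functions as building blocks.

Superpositions of arbitrary functions are the subject of Hilbert's thirteenth problem [7]. Continuous functions of one variable and addition always suffice [11], whereas a counting argument shows that analytic functions of fewer variables do not. Ostrowski [12] gave an explicit example, using the fact that his function satisfies no algebraic differential equation; see [2,18] for later work. Dual objective functions satisfy many such equations, so that method does not reach them.

Theorem I below gives the arity of every function defined by a nonsingular system of elementary equations. It also shows that arbitrary analytic functions never do better than functions of this same implicit kind. We know of no earlier formula for this whole class.

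Theorems II and III treat posynomial programs with $m$ variables, $p$ constraints, degree of difficulty $d$, and algebraically independent exponents.

- Suppose that $d>p\ge1$, that each posynomial has at least two terms, and that the posynomials have no common minimizer. Then the ordinary dual has arity $p$. The least number of variables in a nondegenerate elementary suboptimization producing it is $\min(m,d-p)$.
- Suppose that $p<m$ and $d\ge1$. Where all constraints are active, with positive multipliers and independent gradients, the optimal value has arity $d$ as a function of the coefficients.

A weaker conclusion for most integer exponents is given in Corollary 1.

The proofs use the logarithmic differential forms of Ax [1] and Rosenlicht [17]. Rosenlicht [16] already used such forms to exclude new constants of a derivation. The count in Lemma G is the "predimension" associated with Ax's theorem (see [9]). The maximum over simple factors in Theorem I parallels the treatment of finite groups by Farb and Wolfson [6].

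## 2. The primal problem and its two duals

Partition $\{1,\dots,N\}$ into nonempty blocks $[0],\dots,[p]$, with indicator vectors $\mathbf 1_0,\dots,\mathbf 1_p$. Let $a$ be a real $N\times m$ matrix with rows $a_i$, where $m\ge1$, and let $c_i>0$. Put

$$g_k(z)=\log\sum_{i\in[k]}c_i\exp(a_i\cdot z).$$

For any $N$-vector $\delta$, write $\delta_{[k]}=\sum_{i\in[k]}\delta_i$ and $\beta_k(\delta)=\sum_{i\in[k]}\delta_ia_i$. In a formula containing both $i$ and $k$, it is understood that $i\in[k]$. Always $\lambda_0=1$.

**PROBLEM A.** Find the infimum $\varphi(c)$ of $g_0(z)$ subject to $g_k(z)\le0$, $k=1,\dots,p$.

**PROBLEM B$_o$.** Maximize $H_o(\lambda)=\inf_z\sum_{k=0}^p\lambda_kg_k(z)$ over $\lambda\ge0$.

**PROBLEM B.** Minimize $H(\delta,\lambda)=\sum_i\delta_i\log\bigl(\delta_i/(c_i\lambda_k)\bigr)$ over $\lambda\ge0$ and the nonnegative points of

$$\Delta_\lambda=\{\delta\mid a^T\delta=0,\ \delta_{[k]}=\lambda_k\text{ for all }k\}.$$

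Put $d=N-m-1$ and $e=d-p$. The exponents are *generic* if the entries of $a$ are algebraically independent over $\mathbb Q$. Almost every real matrix is generic.

Suppose first that the columns of $a$ and the vectors $\mathbf 1_k$ are independent, as they are for generic exponents when $e\ge0$. Then $\dim\Delta_\lambda=e$. Let $\Lambda$ be the open convex set of those $\lambda$ for which $\Delta_\lambda$ has a positive point.

For $\lambda\in\Lambda$, the Lagrangian has a positive definite Hessian. Its growth rate $\sum_k\lambda_k\max_{i\in[k]}a_i\cdot\zeta$ is positive in every direction $\zeta\ne0$. It therefore has a unique minimizer $z(\lambda)$, which is analytic. The vector

$$\delta_i=\lambda_kc_i\exp\bigl(a_i\cdot z-g_k(z)\bigr)\tag{1}$$

minimizes $H$ on $\Delta_\lambda$, and

$$-H_o(\lambda)=\min_{\delta\in\Delta_\lambda,\ \delta>0}H(\delta,\lambda),\qquad \frac{\partial H_o}{\partial\lambda_k}=g_k(z(\lambda)).\tag{2}$$

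The first equation is Peterson's projection. Thus $H_o$ results from a suboptimization over $m$ variables, and also from one over $e$ variables. It is elementary when $e=0$.

For the optimal value we assume only that $a$ has rank $m$. Call $c$ *regular* if problem A has a solution at which all constraints are active, with positive multipliers and independent gradients. Equivalently,

$$\log c_i=\log(\delta_i/\lambda_k)-a_i\cdot z+\varphi\,\mathbf 1_0(i)\tag{3}$$

for some positive $\delta\in\Delta_\lambda$ with $\beta_1(\delta),\dots,\beta_p(\delta)$ independent.

At such a point, let a real vector $Y$ satisfy $a^TY=0$ and $Y_{[0]}=0$. Then

$$Y_i/\delta_i-Y_{[k]}/\lambda_k=a_i\cdot\zeta+t\,\mathbf 1_0(i)\ \text{ for all } i\quad\Longrightarrow\quad Y=0,\ \zeta=0,\ t=0.\tag{4}$$

Indeed, pairing with $Y$ gives $\sum_iY_i^2/\delta_i=\sum_kY_{[k]}^2/\lambda_k$. By the Cauchy–Schwarz inequality, $Y$ is proportional to $\delta$ on each block. Independence of the $\beta_k$ then gives $Y=0$. Pairing with $\delta$ gives $t=0$, and so $\zeta=0$.

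Hence (3) is a local diffeomorphism from $(\delta,z,\varphi)$ to $c$. The regular set is open, $\varphi$ is analytic on it, and $\delta(c)$ has rank $d$. Pairing the differential of (3) with $\delta$ gives $c_i\,\partial\varphi/\partial c_i=\delta_i$.

## 3. The admissible formulas

Let $x=(x_1,\dots,x_n)$ be independent variables. Let $M\supseteq\mathbb C(x)$ be an algebraically closed field with commuting derivations $\partial_j$ that extend $\partial/\partial x_j$ and have $\mathbb C$ as their common constants.

Usually $M$ is the algebraic closure of the meromorphic functions on a domain, which may be shrunk finitely often. The lower bounds hold in every $M$ containing the functions concerned.

A bar denotes algebraic closure, and $K_0=\overline{\mathbb C(x)}$. A *differential field* will mean an algebraically closed subfield of $M$ that contains $K_0$ and is stable under the $\partial_j$. The *rank* of a subset of $M$ is the dimension of the $M$-span of its gradients. An element *depends on* the subset if its gradient lies in that span.

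**DEFINITION.** An extension $K\subseteq K'$ of differential fields is

(a) a *linear step* if $K'=\overline{K(Y)}$, where $\partial_jY=B_jY$ for matrices $B_j$ over $K$;

(b) a *$\kappa$-variable step* if $K'$ is algebraic over a field generated over $K$ by elements that depend on one list $u_1,\dots,u_\kappa\in K$;

(c) a *$q$-unknown step* if $K'$ is obtained by adjoining at most $q$ arbitrary elements and then finitely many exponentials and logarithms, taking algebraic closures throughout.

A *tower* is a finite sequence of steps, starting at $K_0$ unless otherwise stated. The *arity* of an analytic function is the least $\kappa$ such that, on some nonempty open set, the function belongs to a tower of linear and $\kappa$-variable steps.

Algebraic functions of any number of variables are thus free. Linear steps supply exponentials, logarithms, quadratures and the classical hypergeometric functions. Step (b) supplies $\chi(u_1,\dots,u_\kappa)$ for any analytic $\chi$: one adjoins all derivatives of $\chi$ evaluated at $u$.

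An *elementary formula* $\Phi(u,y)$ is built by arithmetic, exponentials, logarithms and simple roots of polynomials. Each operation is required to be analytic at the points concerned. A suboptimization over $y=(y_1,\dots,y_q)$ is *nondegenerate* if it occurs at a stationary point with nonsingular Hessian in $y$.

If $u$ has entries in $K$, adjoining such a stationary point and all subexpressions of $\Phi$ is a $q$-unknown step. The resulting field is differential by implicit differentiation.

**DEFINITION.** A function is *implicitly elementary* if it is a component of an analytic solution $y(x)$ of a square system $\Psi(x,y,\exp y)=0$, where $\Psi$ is polynomial and the Jacobian with respect to $y$ is nonsingular.

Naming subexpressions as new unknowns shows that every nondegenerate suboptimization of an elementary formula produces such a function. Appending equations shows that, on suitable open sets, the class is closed under algebraic operations, logarithms, composition and local inversion.

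## 4. The key reformulation

We replace formulas by differential forms. Let $\Omega_{M/K}$ be the space of Kähler differentials. Elements of $M$ are algebraically independent over $K$ exactly when their differentials in this space are linearly independent.

The *rational hull* of a subset of $\mathbb C^b$ is the smallest subspace defined over $\mathbb Q$ that contains it. A subspace and its extension to $M^b$ are denoted by the same letter.

**Lemma A** (Ax; Rosenlicht). *Let $F\subseteq M'$ be algebraically closed fields containing $\mathbb C$, and let $\gamma\in\mathbb C^b$. If $dv+\sum\gamma_i\,dw_i/w_i=0$ in $\Omega_{M'/F}$, then $v\in F$, and $w^\nu\in F$ for each integer vector $\nu$ in the rational hull of $\gamma$.*

For $\mathbb Q$-independent $\gamma_i$ this is [17, Proposition 4]. The general case follows by writing $\gamma=\sum\gamma'_j\nu_j$ with $\mathbb Q$-independent numbers $\gamma'_j$ and integer vectors $\nu_j$.

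A *relation* is a form $dv+\sum\gamma_i\,dw_i/w_i$, with complex $\gamma_i$, such that

$$\partial_jv+\sum_i\gamma_i\,\partial_jw_i/w_i=0\quad\text{for all }j.$$

Its *terms* are $v$ and the $w_i$.

**Lemma B** (Ax). *If $K$ is a differential field, then relations that are $\mathbb C$-independent in $\Omega_{M/K}$ are $M$-independent.*

*Proof.* Each $\partial_j$ acts on $\Omega_{M/K}$ by $f\,dg\mapsto\partial_jf\,dg+f\,d\partial_jg$, and this action kills relations. Apply it to a shortest dependence having one coefficient equal to 1. All the coefficients must be constant. q.e.d.

An extension $E/K$ of differential fields is *logarithmic* if it has finite transcendence degree and the relations with terms in $E$ span $\Omega_{E/K}$. It is *simple* if, in addition, $E\ne K$ and no differential field lies strictly between them.

**Lemma C.** *Let $E/K$ be logarithmic.*

(I) *For each intermediate differential field $F$, both $E/F$ and $F/K$ are logarithmic.*

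(II) *If $E/K$ is simple and $K'\supseteq K$ is a differential field, then either $E\subseteq K'$, or $E$ and $K'$ are algebraically independent over $K$.*

*Proof.* The assertion about $E/F$ is immediate. By Lemma B, the relations with terms in $E$ form a complex space of dimension $\operatorname{trdeg}(E/K)$ in $\Omega_{M/K}$. They form one of dimension $\operatorname{trdeg}(E/F)$ in $\Omega_{M/F}$. The kernel of the map between these spaces has dimension $\operatorname{trdeg}(F/K)$. By Lemma A, its members can be written with terms in $F$. This proves (I).

Suppose $E$ and $K'$ are dependent. By Lemma B, some relation with terms in $E$ is nonzero in $\Omega_{M/K}$ but zero in $\Omega_{M/K'}$. Lemma A gives $E\cap K'\ne K$, and simplicity gives $E\subseteq K'$. q.e.d.

Let $f$ be implicitly elementary. Nonsingularity of the Jacobian shows that $\overline{K_0(y,\exp y)}$ is a differential field. It also shows that the relations $dy_i-d(\exp y_i)/\exp y_i$ span the differentials of this field over $K_0$. By Lemma C, the smallest differential field $E_f$ containing $f$ is reached from $K_0$ by a finite chain of simple extensions.

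We next attach a variety to a logarithmic extension. Let $G=\mathbb G_a^{b'}\times\mathbb G_m^{b''}$, written multiplicatively, and let $b=b'+b''$. On the additive coordinates, "log" means the identity map.

**DEFINITION.** A *presentation* of $E/K$ consists of such a group $G$, a point $w\in G(E)$, and a subspace $A\subseteq\mathbb C^b$, such that

(P1) $\partial_j\log w\in A$ for all $j$;

(P2) as $\gamma$ runs through a basis of $A^\perp$, the relations $\gamma\cdot d\log w$ form a basis of $\Omega_{E/K}$;

(P3) $A$ contains no nonzero vector of $\mathbb C^{b'}\times0$ or of $0\times\mathbb Q^{b''}$.

Presentations exist. Choose a basis of relations, write each with $\mathbb Q$-independent coefficients, and list all their terms, with repetitions, as $w$. Take $A$ to be the common kernel of the corresponding linear forms.

Let $V\subseteq G$ be the locus of $w$ over $K$, that is, the smallest $K$-variety containing $w$. Let $T$ be the tangent space at the identity of the translate $w^{-1}V$. By (P2), we have $E=\overline{K(w)}$ and $T\oplus A=M^b$.

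Let $P\subseteq E$ be the smallest algebraically closed field containing $\mathbb C$ over which $w^{-1}V$ is defined. The *rank of the presentation* is

$$\rho=\operatorname{rank}P.$$

Thus $\rho$ counts the independent parameters in the equations of $V$ after the solution has been moved to the identity.

Suppose that $E/K$ is simple and that $E$ lies in a tower starting at $K$. The first step $K'\subseteq K''$ with $E\subseteq K''$ will be called the *capturing step*. By Lemma C, $(G,w,A)$ is still a presentation over $K'$, with the same $V$, $T$ and $P$.

## 5. The fundamental relation

The lower bound rests on a fact about a single derivation.

**Lemma D.** *Let $K\subseteq M'$ be algebraically closed fields containing $\mathbb C$. Let $D$ be a $\mathbb C$-derivation of $M'$ with $DK\subseteq K$, and put $L=\ker D$. Suppose that $w\in G(M')$ is algebraic over $KL$ and that $D\log w\in A$, where $A$ satisfies (P3). If $V$ is the locus of $w$ over $K$, then $w^{-1}V$ is defined over $L$.*

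*Proof.* The fields $L$ and $L_0=K\cap L$ are algebraically closed. Moreover, $K$ and $L$ are linearly disjoint over $L_0$ [10, Chapter II]. Put $M_0=\overline{KL}$. Let $\Gamma$ be the group of automorphisms of $M_0$ that fix $L$ pointwise and map $K$ onto itself.

Extend any $L_0$-derivation $X$ of $L$ to a $K$-derivation of $M_0$. It commutes with $D$, because the commutator vanishes on $K$ and on $L$. For $\gamma\in A^\perp$ we therefore have

$$D(\gamma\cdot X\log w)=X(\gamma\cdot D\log w)=0.$$

Hence $\gamma\cdot X\log w\in L$.

Each $\tau\in\Gamma$ also commutes with $X$, since $\tau^{-1}X\tau$ and $X$ agree on $K$ and on $L$. Consequently

$$\gamma\cdot X\log(\tau w)=\tau(\gamma\cdot X\log w)=\gamma\cdot X\log w.$$

These derivations $X$ separate the elements of $\Omega_{M_0/K}$. So $s=\tau(w)w^{-1}$ satisfies $\gamma\cdot d\log s=0$ there, for all $\gamma\in A^\perp$.

By (P3), the additive parts of these $\gamma$ span $\mathbb C^{b'}$, and their multiplicative parts have rational hull $\mathbb C^{b''}$. Lemma A now gives $s\in G(K)$. The locus $\tau V$ of $\tau w$ is therefore $sV$, and so $\tau(w^{-1}V)=w^{-1}V$. Thus $\Gamma$ fixes the field of definition of $w^{-1}V$ pointwise.

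It remains to show that an element $t$ fixed by $\Gamma$ lies in $L$. Choose a finite list $l$ in $L$ with $t$ algebraic over $K(l)$. By linear disjointness, every automorphism of $K$ over $L_0$ extends to a member of $\Gamma$. The ideal of $(l,t)$ over $K$ is thus invariant under all these automorphisms, so it is generated over $L_0$. Hence $t$ is algebraic over $L_0(l)$, and $t\in L$. q.e.d.

**Lemma E.** *Let $(G,w,A)$ be a presentation over $K$ of rank $\rho$, and let $w\in G(K')$. If $K\subseteq K'$ is a $\kappa$-variable step, then $\rho\le\kappa$. If it is a linear step, then $\rho=0$.*

*Proof.* In the first case, at least $n-\kappa$ independent $K$-linear combinations $D$ of the $\partial_j$ kill $u_1,\dots,u_\kappa$. For each of them, $K'$ is algebraic over $K\cdot\ker D$. By Lemma D, each of them kills $P$. Hence $\rho\le\kappa$.

In the second case, fix $j$ and adjoin to $M$ a square matrix $Z$ of indeterminates. Extend $D=\partial_j$ by $DZ=B_jZ$. Then $Z^{-1}Y$ is killed by $D$, and the locus of $w$ over $\overline{K(Z)}$ is still $V$. Lemma D, applied over $\overline{K(Z)}$, shows that $\partial_j$ kills $P$. q.e.d.

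**THEOREM I.** *If*

(i) *$f$ is implicitly elementary,*

(ii) *$K_0=F_0\subset\dots\subset F_r=E_f$ is any chain of simple extensions, with presentations of ranks $\rho_1,\dots,\rho_r$,*

*then*

(I) *the arity of $f$ is $\max(0,\rho_1,\dots,\rho_r)$,*

(II) *it is attained by a formula that uses only algebraic functions, exponentials, logarithms, and implicitly elementary functions of at most that many variables.*

*Proof.* Suppose $f$ lies in a tower of linear and $\kappa$-variable steps. Adjoining $F_{i-1}$ to every field gives a tower of the same kind that starts at $F_{i-1}$ and contains $F_i$. Lemma E, applied to the capturing step, gives $\rho_i\le\kappa$.

For the converse, consider one simple extension $E/F$ of the chain, with a presentation of rank $\rho$. We must reach $E$ from $F$ by the operations in (II). We shrink the domain as needed, so that the finitely many functions and logarithms below are analytic.

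Let $S$ be the stabilizer of $V$ in $G$, and let $\mathfrak s\subseteq T$ be its Lie algebra. The group $S$ is the product of a linear subspace and a subgroup of the torus. Hence $\log h\in\mathfrak s+\text{const}$ for each point $h$ of $S$, where "const" denotes a complex vector. By (P1), $\log w\in A+\text{const}$.

*Case 1: $P\subseteq F$.* The set $\{y\mid y^{-1}V=w^{-1}V\}=wS$ is defined over $F$ and contains $w$. Therefore $V=wS$ and $T=\mathfrak s$. Choose $s\in V(F)$. Then

$$\log w\in A+\text{const},\qquad\log w-\log s\in\mathfrak s+\text{const}.$$

Since $A\cap\mathfrak s=0$, these conditions determine $\log w$ from $\log s$ by linear algebra over $F$. So logarithms and exponentials suffice.

*Case 2: $P\not\subseteq F$.* We first find a translate $W$ of $V$ that is defined over $F\cap P$.

Include $V$ and $w^{-1}V$ in the family of zero sets of a fixed number of polynomials of bounded degree. Translation defines a constructible equivalence relation on the coefficient vectors. By elimination of imaginaries in algebraically closed fields [14], its classes are the fibers of a constructible map defined over $\mathbb Q$. The common value of this map at $V$ and $w^{-1}V$ lies in both $F$ and $P$. Since $F\cap P$ is algebraically closed, the fiber has a point over $F\cap P$. This point gives $W$, and $S$ is defined over $F\cap P$ as well.

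Choose $s\in G(F)$ and $g\in G(P)$ with

$$V=sW,\qquad w^{-1}V=g^{-1}W.$$

Then $g\in W$ and $ws^{-1}g^{-1}\in S$. Let $\pi$ be a linear map over $F\cap P$ with kernel $A+\mathfrak s$. We obtain

$$\sigma:=\pi(\log g)=-\pi(\log s+\text{const}).$$

The first expression shows that $\sigma$ depends on $P$. The second shows that $\sigma$ is obtained from $F$ by logarithms and arithmetic.

Let $\psi$ be a homomorphism with kernel $S$, given by monomials and by linear forms over $F\cap P$. Let $Q$ be the list consisting of $\sigma$ and the coefficients of $\pi$, $\psi$ and the equations of $W$. Every entry of $Q$ depends on $P$, so $Q$ has rank at most $\rho$.

Conversely, let an $M$-linear combination $D$ of the $\partial_j$ kill $Q$. Differentiating the equations of $W$ gives $D\log g\in T$. Differentiating $\sigma$ gives $D\log g\in A+\mathfrak s$. Since $T\cap(A+\mathfrak s)=\mathfrak s$, we get $D\psi(g)=0$. But $g^{-1}W$ is determined by $W$ and the coset $gS$, so $D$ kills $P$.

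Thus every element of $P$ depends on $Q$, and hence on a sublist $u$ of $Q$ with $\rho$ independent gradients. Choose $t\in P\setminus F$. Locally $t=\chi(u)$ for an analytic function $\chi$ of $\rho$ variables.

Both $t$ and $u$ are implicitly elementary. Fix all but $\rho$ of the $x_j$, in such a way that $u$ becomes a local coordinate system. Then $\chi=t\circ u^{-1}$, so $\chi$ and its derivatives are implicitly elementary.

Finally, adjoin $\log s$ and the derivatives of $\chi$ at $u$. The resulting differential field meets $E$ in more than $F$. By simplicity it contains $E$. q.e.d.

## 6. The role of irrational exponents

In this section $G=\mathbb G_m^b$, where $b=m+e$ and $m,e\ge1$.

A subspace $A$ is *totally irrational* if, for every rational subspace $R$, either $A\cap R=0$ or $A+R$ is the whole space. This property passes to $A^\perp$. It holds for any subspace spanned by vectors with algebraically independent coordinates. A proper totally irrational subspace contains no nonzero rational vector.

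Let $A$ be totally irrational of dimension $m$. Let $R$ be the rational hull of a nonzero subspace $U\subseteq A^\perp$. Then $A+R^\perp\subseteq U^\perp$, and consequently

$$A\cap R^\perp=0,\qquad\dim R\ge m+\dim U.\tag{5}$$

**Lemma F.** *Let $A$ be totally irrational of dimension $m$, and let $V\subseteq G$ be an irreducible $K_0$-variety of dimension $e$. Let $w\notin G(\mathbb C)$ be a smooth point of $V$ that satisfies (P1). Suppose that the tangent space $T$ of $w^{-1}V$ at the identity meets $A$ only in 0. Put $E=\overline{K_0(w)}$. Then*

(I) *$V$ is the locus of $w$, and $(G,w,A)$ is a presentation of $E/K_0$,*

(II) *$E/K_0$ is simple if $T$ contains no nonzero rational vector.*

*Proof.* Differentiate the equations of $V$. Together with (P1), the resulting linear equations determine $\partial_j\log w$ uniquely, so $E$ is a differential field. A $K_0$-derivation of $E$ that kills the forms $\gamma\cdot d\log w$, $\gamma\in A^\perp$, sends $\log w$ into $T\cap A=0$. Hence these forms span $\Omega_{E/K_0}$.

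Suppose $\operatorname{trdeg}(E/K_0)<e$. By Lemma B, one of these forms with $\gamma\ne0$ vanishes. By Lemma A, the monomials $w^\nu$ belonging to the rational hull $R$ of $\gamma$ lie in $K_0$.

The form can therefore be regarded as an element of $\Omega_{K_0/\mathbb C}$. It is zero there, because that space has basis $dx_j$ and the form vanishes on each $\partial_j$. By Lemma A again, the monomials are constant. Thus $\partial_j\log w\in A\cap R^\perp=0$, contrary to hypothesis. This proves (I).

Now let $F$ be an intermediate differential field of transcendence degree $r>0$. By Lemma B, the $\gamma$ whose forms vanish in $\Omega_{M/F}$ make up a space of dimension $r$. Let $R$ be its rational hull.

By (5), $\dim R^\perp\le e-r$. The monomials belonging to $R$ lie in $F$, so $\dim(T\cap R^\perp)\ge e-r$. Hence $R^\perp\subseteq T$ and $\dim R^\perp=e-r$. The hypothesis of (II) forces $r=e$. q.e.d.

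The next lemma bounds the number of unknowns.

**Lemma G.** *Let $(G,w,A)$ be a presentation over $K$, with $\dim A=m$ and $\dim T=e$. Suppose that both $A$ and $T$ are totally irrational. If a $q$-unknown step over $K$ contains $w$, then $q\ge\min(m,e)$.*

*Proof.* Assume $q<\min(m,e)$. For an algebraically closed field $F\supseteq K$, not necessarily differential, define two subspaces of $\Omega_{M/K}$. Let $\Omega_F$ be the $M$-span of $dF$, and let $\mathcal R_F$ be the complex space of relations with terms in $F$. Put

$$\epsilon(F)=\dim_M\Omega_F-\dim_{\mathbb C}\mathcal R_F.$$

Let $\mathcal W=\{\gamma\cdot d\log w\mid\gamma\in A^\perp\}$. By Lemma B, taking $M$-spans preserves dimensions and intersections of spaces of relations.

Break the step into a chain $K=F_0\subset F_1\subset\cdots$ in which each link has transcendence degree one. At most $q$ initial links adjoin arbitrary elements. Each later link adjoins an exponential or a logarithm and so contributes a new relation. Hence $\epsilon(F_j)\le q$ for all $j$, and $\epsilon(F_{j-1})\le q-1$ if link $j$ is an initial one.

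Let $j$ be the first index at which $\ell=\dim(\mathcal R_{F_j}\cap\mathcal W)$ is positive. By Lemma A and (5), $F_j$ contains the monomials belonging to a rational subspace of dimension at least $m+\ell$. Since $T$ is totally irrational, their differentials span a subspace of $M\mathcal W$ of dimension at least $\min(e,m+\ell)$.

That subspace meets $M\mathcal R_{F_j}$ in dimension at most $\ell$. If $m+\ell\le e$, it follows that $\epsilon(F_j)\ge m>q$, which is impossible. Therefore $M\mathcal W\subseteq\Omega_{F_j}$. By the choice of $j$,

$$M\mathcal W\oplus M\mathcal R_{F_{j-1}}\subseteq\Omega_{F_j}.\tag{6}$$

Counting dimensions gives $\epsilon(F_{j-1})\ge e-1$. Hence $\epsilon(F_{j-1})=q=e-1$, and equality holds in (6). It also follows that $m\ge e$, and that link $j$ adjoins a logarithm or an exponential $\theta$.

By Lemma B, the relation contributed by this link lies in $\mathcal W+\mathcal R_{F_{j-1}}$. So in $\Omega_{M/F_{j-1}}$, either $d\theta$ or $d\theta/\theta$ equals $\gamma\cdot d\log w$, with $0\ne\gamma\in A^\perp$.

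In the first case Lemma A gives $\theta\in F_{j-1}$, which is false.

In the second case, (5) shows that the rational hull of $(\gamma,-1)$ has dimension at least $m+1$. Its vectors with last coordinate zero form a rational subspace of dimension at least $m\ge e$. The corresponding monomials in $w$ lie in $F_{j-1}$. They have transcendence degree $e$ over $K$, because $T$ is totally irrational. Thus $w\in G(F_{j-1})$, contrary to the choice of $j$. q.e.d.

## 7. The main consequences

Let $\mathcal I$ be the variety of pairs $(a,\delta)$ such that $a^T\delta=0$, $\delta_{[0]}=1$, and all entries and block sums of $\delta$ are nonzero. Projection to $\delta$ makes it a vector bundle over an open subset of an affine space. So $\mathcal I$ is irreducible, is defined over $\mathbb Q$, and has dimension $Nm+d$.

In particular, suppose that $a$ is generic and that $\delta$ has transcendence degree $d$ over $\mathbb C$. Then $(a,\delta)$ is a generic point of $\mathcal I$ over $\mathbb Q$.

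**THEOREM II.** *If*

(i) *$p\ge1$, $e\ge1$, and every block has at least two terms,*

(ii) *the exponents are generic and $\Lambda$ is not empty,*

(iii) *$g_0,\dots,g_p$ have no common minimizer,*

*then on no nonempty open subset of $\Lambda$ does $H_o$ belong to a tower composed of linear steps, $(p-1)$-variable steps and $(\min(m,e)-1)$-unknown steps. In particular,*

(I) *the arity of $H_o$ is $p$,*

(II) *the least number of variables in a nondegenerate suboptimization of an elementary formula that produces $\pm H_o$ is $\min(m,e)$.*

*Proof.* Take $x=\lambda$. Let $G$ be the quotient of $\mathbb G_m^N$ by the scalings of the separate blocks. It is a torus of dimension $m+e$. Let $A$ be the image of the column space of $a$, which is totally irrational. The dual of the Lie algebra of $G$ is

$$\mathcal Z=\{Y\mid Y_{[k]}=0\text{ for all }k\},$$

and $A^\perp=\{Y\in\mathcal Z\mid a^TY=0\}$ is the direction space of $\Delta_\lambda$.

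Let $w$ be the class of the vector $\delta$ in (1), and let $V$ be the closure of the image of $\Delta_\lambda$. Fixing the block sums gives a chart of $G$. So $w$ is a smooth point of $V$, and $T$ consists of the classes of the vectors $(Y_i/\delta_i)$ with $Y\in A^\perp$.

If such a class lies in $A$, then $\sum Y_i^2/\delta_i=0$. All the subspaces are real at each real $\lambda$, so $T\cap A=0$.

If $w$ were constant, then $z(\lambda)$ would be constant. The equation $\sum\lambda_k\nabla g_k(z)=0$ would then hold on an open set of $\lambda$, contradicting (iii). Thus Lemma F applies to $E=\overline{K_0(\delta)}$. It shows that $\delta$ is generic in $\Delta_\lambda$ over $K_0$, and hence that $(a,\delta)$ is generic in $\mathcal I$.

*First, $T$ is totally irrational.* Put $v_i=\delta_i(a_i-\beta_k(\delta)/\lambda_k)$. These vectors have zero block sums. Every family with zero block sums arises from some point of $\mathcal I$, by taking $a_i=v_i/\delta_i$. Our family is therefore generic among such families. It follows that $T=\{\xi\mid\sum\xi_iv_i=0\}$ and that $T$ is totally irrational. By Lemma F, $E/K_0$ is simple.

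*Second, every differential field $K$ containing $H_o$ contains $E$.* By (2), $K$ contains all the functions $g_k(z(\lambda))$, including $g_0=H_o-\sum_{k\ge1}\lambda_kg_k$. For each complex $\gamma$ with $a^T\gamma=0$, equation (1) shows that

$$\gamma\cdot d\log\delta-\sum_k\gamma_{[k]}\,(d\lambda_k/\lambda_k-dg_k)$$

is a relation. In $\Omega_{M/K}$ it equals $\gamma\cdot d\log\delta$.

These forms span at most $e$ dimensions, while $\gamma$ ranges over $e+p+1$ dimensions. By Lemmas B and A, $\delta^\nu\in K\cap E$ for some nonzero integer vector $\nu$. By simplicity, it suffices to show that $\delta^\nu\notin K_0$.

Otherwise $\delta^\nu$ is constant on $\Delta_\lambda$, so the class of $(\nu_i/\delta_i)$ lies in $A$. Over $\mathbb Q(\delta)$, the columns of $a$ are independent generic vectors of $\delta^\perp$, and $\delta^\perp$ maps onto the Lie algebra of $G$. Hence $A$ contains no nonzero vector defined over $\mathbb Q(\delta)$.

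So $\nu_i/\delta_i$ is constant on each block. Each block has at least two terms, and the ratios of their $\delta_i$ are transcendental. Therefore $\nu=0$, a contradiction.

*Third, the presentation has rank $p$.* Suppose not. The variety $w^{-1}V$ is defined over $\mathbb R(\lambda,\delta)$. So some nonzero $D=\sum_{k\ge1}\mu_k\,\partial/\partial\lambda_k$ kills $P$, where the $\mu_k$ are quotients of real analytic functions. Put $\mu_0=0$ and $\zeta=Dz$.

Adjoin to $M$ a generic point of $w^{-1}V$. Since this variety is defined over $\ker D$, we may extend $D$ so that it kills the new point. The product of that point with $w$ is the class of a point $\delta'$ that is generic in $\Delta_\lambda$ over $M$. It satisfies

$$D\delta'_i=\delta'_i(a_i\cdot\zeta+\theta_k),\qquad\theta_k=\frac{\mu_k-\beta_k(\delta')\cdot\zeta}{\lambda_k}.$$

The formula for $\theta_k$ comes from summing over block $k$. Since $a^TD\delta'=0$, the identity

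$$\sum_i\delta'_i\bigl(a_i\cdot\zeta+\theta_k(\delta')\bigr)a_i=0\tag{7}$$

holds on all of $\Delta_\lambda$.

Substitute $\delta'=\delta+tY$ with real $Y\in A^\perp$. Take the coefficient of $t^2$ and pair it with $\zeta$. The result is

$$\sum_k\bigl(\beta_k(Y)\cdot\zeta\bigr)^2/\lambda_k=0.$$

Since $\lambda_k>0$, every $\beta_k(Y)\cdot\zeta$ vanishes. Hence $\eta_i=a_i\cdot\zeta+\theta_k$ does not depend on $\delta'$, and the vector $(\eta_iY_i)$ has zero block sums. The coefficient of $t$ in (7) now shows that coordinatewise multiplication by $\eta$ preserves $A^\perp$.

We claim that all the $\eta_i$ are equal. Let $J$ be a nonempty level set of $\eta$. By interpolation, multiplication by the indicator of $J$ preserves $A^\perp$. As $A^\perp$ lies in no proper rational subspace of $\mathcal Z$, this multiplication also preserves $\mathcal Z$. So $J$ is a union of blocks.

If $J$ is proper, it splits $\mathcal Z$ into nonzero rational summands $\mathcal Z'$ and $\mathcal Z''$, and $A^\perp$ splits accordingly. Say $A^\perp\cap\mathcal Z'\ne0$. Total irrationality gives $A^\perp+\mathcal Z'=\mathcal Z$, whence $\mathcal Z''\subseteq A^\perp$. This is impossible, since $A^\perp$ contains no nonzero rational vector. The claim follows.

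We now have $\mu_k=\sum_{i\in[k]}\eta_i\delta_i=\eta_1\lambda_k$ for every $k$. Taking $k=0$ gives $\eta_1=0$. Thus $D=0$, a contradiction.

Finally, a tower containing $H_o$ contains $E$, so it has a capturing step. Lemma E shows that this step is neither linear nor a $(p-1)$-variable step. Lemma G excludes the remaining kind. The upper bound in (I) is trivial, and that in (II) was given in section 2. q.e.d.

The same method identifies the degree of difficulty.

**THEOREM III.** *If*

(i) *$0\le p<m$ and $d\ge1$,*

(ii) *the exponents are generic,*

*then near every regular coefficient vector the optimal value $\varphi(c)$ has arity exactly $d$.*

*Proof.* The upper bound is the familiar scaling argument of [4]. Adding $a\zeta+t\mathbf 1_0$ to $\log c$ adds $t$ to $\varphi$. So $\varphi$ is a linear form in $\log c$ plus an analytic function of $d$ other such forms.

For the lower bound, take $x=c$. Let $G$ be the quotient of $\mathbb G_m^N$ by the scalings of block $[0]$. It has dimension $m+d$, and the image $A$ of the column space of $a$ is totally irrational.

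Let $w$ be the class of $(\exp(a_i\cdot z(c)))$, which is not constant. By (3), it is also the class of $(\delta_i/(c_i\delta_{[k]}))$. Let $V$ be the closure of the set of these classes as $\delta$ ranges over the solutions of $a^T\delta=0$, $\delta_{[0]}=1$.

Since $\delta(c)$ has rank $d$, it is generic over $\mathbb C$ among those solutions. Thus $(a,\delta)$ is generic in $\mathcal I$. Also, $cw$ is a generic, hence smooth, point of the complex variety $cV$. The space $T$ consists of the classes of

$$\xi_i=Y_i/\delta_i-Y_{[k]}/\lambda_k,\qquad a^TY=0,\quad Y_{[0]}=0.$$

By (4), $\dim V=d$ and $T\cap A=0$.

Suppose that a rational vector $\xi$ represents an element of $T$. We may assume that $\xi_{i_0}=0$ for some $i_0\in[0]$. The description of $T$ gives

$$\sum_{i\in[k]}\xi_i\delta_i=0\quad(k\ge1),\qquad\sum_i\xi_i\delta_ia_i\in\operatorname{span}\bigl(\beta_1(\delta),\dots,\beta_p(\delta)\bigr).$$

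The $\delta_i$ outside $[0]$ are algebraically independent over $\mathbb Q$, so $\xi$ vanishes outside $[0]$. The entries of the vectors $\delta_ia_i$, $i\ne i_0$, are algebraically independent as well. Since $p<m$, the second condition forces $\xi=0$.

By Lemma F, with $d$ in place of $e$, the extension $\overline{K_0(w)}/K_0$ is simple.

The stabilizer of $V$ is finite, because its Lie algebra is a rational subspace of $T$. Now $w^{-1}V=(cw)^{-1}(cV)$, and $cV$ is defined over $\mathbb C$. This translate determines $cw$ up to finitely many choices. Hence $P=\overline{\mathbb C(cw)}$, which has rank $d$.

Any tower containing $\varphi$ contains $\delta_i=c_i\,\partial\varphi/\partial c_i$, and hence contains $w$. Lemma E, applied to the capturing step, completes the proof. q.e.d.

## 8. Some implications

Some hypothesis on the exponents is necessary. For rational exponents the stationarity equations are algebraic, so the arity as defined here is zero. Nevertheless, the two theorems restrict the length of formulas for most rational exponents.

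A *circuit of length $\ell$* is a sequence of at most $\ell$ operations, applied to the variables, to constants, and to earlier results. Each operation is either arithmetic or the evaluation of a $C^\infty$ function. These functions may be chosen afresh for each program.

**COROLLARY 1.** *Fix $m$, the blocks, and $\ell$. There is a nonzero polynomial $Q_\ell$ such that the following statements hold whenever $Q_\ell(a)\ne0$.*

(I) *Under hypothesis (i) of Theorem III, no circuit of length $\ell$ whose functions have fewer than $d$ variables computes $\varphi$ on a nonempty open set of regular coefficient vectors.*

(II) *Under hypothesis (i) of Theorem II, and for almost every $c$, no circuit of length $\ell$ whose functions have fewer than $p$ variables computes $H_o$ on a nonempty open subset of $\Lambda$.*

*Proof.* We include the rank conditions of section 2 in $Q_\ell$.

At a base point with dual vector $\delta$, translate $z$ and rescale the blocks so that $c_i=\delta_i/\lambda_k$. Use as local variables $X$ the relative increments of $c$ in case (I), and the increments of $\lambda$ in case (II). Up to an affine function, the Taylor series then depends only on $(a,\delta)\in\mathcal I$. By the implicit function theorem, its coefficients are rational functions over $\mathbb Q$, regular wherever the relevant Jacobian is nonsingular.

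Fix one of the finitely many shapes of circuit. Treat the Taylor coefficients of its functions and all the constants as unknowns, with further unknowns for the reciprocals of denominators. Agreement of the Taylor series is then a countable system of polynomial equations.

Take a real generic point of $\mathcal I$ with $\delta>0$. It satisfies the hypotheses of Theorem III in case (I), and those of Theorem II in case (II). A complex solution of the system would give a forbidden tower in the algebraic closure of the fraction field of $\mathbb C[[X]]$. So there is no solution.

The Nullstellensatz holds over $\mathbb C$ for countably many unknowns. Hence some finite subsystem has no solution at this generic point. The points of $\mathcal I$ at which that subsystem is solvable form a constructible set over $\mathbb Q$. Taking the union over all shapes, we obtain a proper closed set $\mathcal E\subset\mathcal I$ containing every pair $(a,\delta)$ at which a circuit exists.

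Each nonempty fiber $\mathcal I_a$ has dimension at least $d$, while $\dim\mathcal E<Nm+d$. So the matrices $a$ with $\emptyset\ne\mathcal I_a\subseteq\mathcal E$ lie in a hypersurface, which defines $Q_\ell$.

Conclusion (I) follows because $c\mapsto\delta$ is an open map. For (II), the analytic map $(c,\lambda)\mapsto\delta$ has a connected domain and covers the positive part of $\mathcal I_a$. The preimage of $\mathcal E$ is therefore a null set, and Fubini's theorem applies. q.e.d.

The integer zeros of $Q_\ell$ have density zero. Thus, for programs of these sizes, formulas of any fixed length in fewer variables can serve only a vanishing proportion of the integer exponent matrices (for almost every $c$, in case (II)). We obtain no rate of growth for the length. Nor do we obtain a lower bound on the resolvent degree [6] of any single algebraic equation.

Theorem II proves Peterson's assertion for the programs that it covers. Their geometric dual objective function uses only logarithms and arithmetic. Their ordinary dual objective function cannot be assembled from analytic functions of fewer variables than it has itself.

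The theorem also compares the two suboptimizations discussed at the end of [13]. When $e\le m$, the geometric dual uses the fewest possible auxiliary variables. When $m\le e$, the Lagrangian does. No other nondegenerate elementary suboptimization, convex or not, uses fewer, and a succession of smaller ones does not help.

Finally, the degree of difficulty is defined by counting the variables of one particular dual problem. Under the hypotheses of Theorem III, it is an invariant of the optimal value function itself.

## References

1. J. Ax, On Schanuel's conjectures, Ann. of Math., 93 (1971), pp. 252–268.
2. V.K. Beloshapka, Analytic complexity of functions of two variables, Russ. J. Math. Phys., 14 (2007), pp. 243–249.
3. R.J. Duffin and E.L. Peterson, Duality theory for geometric programming, SIAM J. Appl. Math., 14 (1966), pp. 1307–1349.
4. R.J. Duffin, E.L. Peterson and C. Zener, Geometric Programming, John Wiley, New York (1967).
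5. A. Esterov, Galois theory for general systems of polynomial equations, Compos. Math., 155 (2019), pp. 229–245.
6. B. Farb and J. Wolfson, Resolvent degree, Hilbert's 13th problem and geometry, Enseign. Math., 65 (2019), pp. 303–376.
7. D. Hilbert, Mathematical problems, Bull. Amer. Math. Soc., 8 (1902), pp. 437–479.
8. A. Khovanskii, Topological Galois Theory, Springer, Heidelberg (2014).
9. J. Kirby, The theory of the exponential differential equations of semiabelian varieties, Selecta Math., 15 (2009), pp. 445–486.
10. E.R. Kolchin, Differential Algebra and Algebraic Groups, Academic Press, New York (1973).
11. A.N. Kolmogorov, On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition, Dokl. Akad. Nauk SSSR, 114 (1957), pp. 953–956.
12. A. Ostrowski, Über Dirichletsche Reihen und algebraische Differentialgleichungen, Math. Z., 8 (1920), pp. 241–298.
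13. E.L. Peterson, Ordinary duality vis-a-vis geometric duality, Discussion Paper No. 263, Northwestern University (1976).
14. B. Poizat, Une théorie de Galois imaginaire, J. Symbolic Logic, 48 (1983), pp. 1151–1170.
15. M. Rosenlicht, On the explicit solvability of certain transcendental equations, Publ. Math. IHÉS, 36 (1969), pp. 15–22.
16. M. Rosenlicht, The nonminimality of the differential closure, Pacific J. Math., 52 (1974), pp. 529–537.
17. M. Rosenlicht, On Liouville's theory of elementary functions, Pacific J. Math., 65 (1976), pp. 485–492.
18. A.G. Vitushkin, On Hilbert's thirteenth problem and related questions, Russian Math. Surveys, 59 (2004), pp. 11–25.
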